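\documentclass[reqno,11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hh}{\mathcal H^1}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\DB}{\mathrm D_B}
\newcommand{\cof}{\operatorname{cof}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\res}{\,\llcorner\,}

\title{Ginzburg--Landau approximation of the motion by curvature of Gilbert--Steiner networks in $\R^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient flows of coupled Ginzburg--Landau energies approximating the single sink Gilbert--Steiner problem with cost $\theta^\alpha$, $0<\alpha<1$, in $\R^n$, $n\ge3$. The coupling is smooth and strictly monotone. For well-prepared data we prove that the vortex lines converge to a tree with triple junctions moving by curvature, on any time interval on which this motion is smooth. The mobilities of the edges can be arbitrary. In particular, the $L^2$ gradient flow in $\R^3$ converges to the law $V=\theta^{\alpha-1}\kappa$. For $n\ge4$ the flow is taken in a weighted metric and includes a vanishing regularization.
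\end{abstract}

\section{Introduction}

Let $P_1,\dots,P_N$ be distinct points of $\R^n$ and let $0<\alpha<1$. In the single sink Gilbert--Steiner problem \cite{BCM} a unit mass travels from each of $P_1,\dots,P_{N-1}$ to $P_N$, and one minimizes $\int\theta^\alpha\,d\Hh$, where $\theta(x)$ is the number of paths through $x$. Marchese and Massaccesi \cite{MM1,MM2} recast this as a mass minimization problem for currents. Starting from their formulation, Bonafini, Orlandi and Oudet \cite{BOO} approximated it in dimension $n\ge3$ by the energies
\begin{equation}\label{eq:F}
F_\eps(U)=\int_\Omega\Psi\big(e_\eps(u_1),\dots,e_\eps(u_{N-1})\big)\,dx .
\end{equation}
There is one map $u_i:\Omega\to\R^{n-1}$ for each source, $e_\eps$ is a Ginzburg--Landau density of growth $n-1$, and the norm $\Psi$ rewards vortex lines for travelling together. Their theorem concerns global minimizers. It gives no information on the descent dynamics by which one would look for them.

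In this paper we identify the limit of the descent. Put $k=n-1$ and $a_i=\partial_i\Psi(e_\eps(u_1),\dots,e_\eps(u_{N-1}))$, and consider
\begin{equation}\label{eq:flow}
\big(w_\eps|Du_i|^{k-2}+\eta_\eps|\partial_tu_i|^{k-2}\big)\partial_tu_i=\operatorname{div}\big(a_i|Du_i|^{k-2}Du_i\big)-\frac{a_i}{\eps^k}\nabla W(u_i).
\end{equation}
Here $w_\eps$ is a positive weight, $\eta_\eps=0$ if $n=3$, and $\eta_\eps=1/|\log\eps|$ if $n\ge4$. We prove (Theorem \ref{thm:main}) that, for well-prepared data, the Jacobians and the energy converge to a tree with fixed endpoints evolving by
\begin{equation}\label{eq:law}
mV=\theta^\alpha\kappa\ \text{ on the edges},\qquad
\theta_1^\alpha t_1+\theta_2^\alpha t_2=(\theta_1+\theta_2)^\alpha t_3\ \text{ at the junctions},
\end{equation}
as long as this evolution is smooth and stays in $\Omega$. In \eqref{eq:law}, $V$ is the normal velocity, $\kappa$ the curvature vector, and the $t_j$ are unit tangents. The coefficient $m$ is determined by the weight, and any positive value can be prescribed on each edge. For $n=3$ and $w_\eps=1$, system \eqref{eq:flow} is the $L^2$ gradient flow of \eqref{eq:F}, and $m=\theta$.

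The theorem has some restrictions. We need $\partial_i\Psi>0$, so the $\ell^{1/\alpha}$ norm singled out in \cite{BOO} is replaced by a nondegenerate norm which gives every tree the same cost. The case $\alpha=0$ is not covered. The smooth solution of \eqref{eq:law} is assumed to be given. For short time existence, see \cite{BR} in the plane and \cite{GMP} for equal weights in $\R^n$.

For one complex field, convergence to mean curvature flow in codimension two is due to Lin \cite{Lin}, Jerrard and Soner \cite{JS1} and, past singularities, to Bethuel, Orlandi and Smets \cite{BOS}. Jerrard and Soner also treat smooth manifolds of higher codimension, through a quasilinear system close to \eqref{eq:flow}. Junctions have been studied extensively in codimension one \cite{BR,LS,FM,LT}. There the closest result is that of Fischer and Marveggio \cite{FM}, which rests on the gradient flow calibrations of Fischer, Hensel, Laux and Simon \cite{FHLS}. Weak flows of branched transport networks are constructed, by a different scheme, by Lohmann and Tonegawa \cite{LoTo}. We know of no previous convergence theorem for moving junctions in codimension three or more, or for junctions of vortex lines whose coefficients $m$ are not proportional to the tensions.

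We use the relative energy method of \cite{FHLS}, applied after the limit $\eps\to0$ and allowing for excess energy as in \cite{HL}. Three further steps are needed.
\begin{itemize}
\item The stress and the velocity must be controlled in any codimension. For this we prove a space-time lower bound which plays the role of the product estimate of Sandier and Serfaty \cite{SS}.
\item The calibration inequality is only available for competitors with the right superposition pattern, as in the four-point example of \cite{BOO}. We remove the other patterns by a quantitative rerouting lemma.
\item Unless $m$ is proportional to $\theta^\alpha$, a $C^1$ calibration does not exist in general (Remark \ref{rem:obstruction}). We use one with a kink at each junction. The resulting error is, in essence, the area swept by the displacement of the junction. We control it by a null Lagrangian that is bilinear in two of the paths.
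\end{itemize}

Section \ref{sec:pre} contains the setting. Section \ref{sec:cal} deals with calibrations and the stability of trees, and Section \ref{sec:GL} with solutions of \eqref{eq:flow} and their Jacobians. The main theorem is stated and proved in Section \ref{sec:conv}.

\section{Preliminaries and notations}\label{sec:pre}

We fix $n\ge3$, $N\ge2$, $0<\alpha<1$ and $T>0$. We write $k=n-1$, $k'=k/(k-1)$, $I=\{1,\dots,N-1\}$ and $\mathcal P=\{P_1,\dots,P_N\}$, and $\one_S\in\R^I$ is the indicator vector of $S\subset I$. The volume of the unit ball of $\R^k$ is $\alpha_k$, and
\[
L_\eps=(k-1)^{k/2}\alpha_k|\log\eps| .
\]
Vectors and covectors are identified.

\smallskip
\textbf{Ginzburg--Landau functionals.} For $\R^k$-valued maps let
\[
e_\eps(u)=\tfrac1k|Du|^k+\eps^{-k}W(u),\qquad W(y)=(1-|y|^2)^2 ,
\]
so that vortex cores have radius $\eps$. For $U=(u_i)_{i\in I}$ we put $e=(e_\eps(u_i))_{i\in I}$. We assume that $\Psi$ is convex, positively $1$-homogeneous and $C^2$ on an open convex cone containing $\mathcal C=[0,\infty)^I\setminus\{0\}$, and that
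\begin{equation}\label{eq:Psi}
\partial_i\Psi\ge c_0>0\ \text{ on }\mathcal C,\qquad \Psi(\one_S)=\sigma_S:=|S|^\alpha\ \text{ for all }\emptyset\ne S\subset I .
\end{equation}
A nonnegative function with bounded Hessian controls the square of its gradient. Hence
\begin{equation}\label{eq:coco}
\Psi(e)-\nabla\Psi(\bar e)\cdot e\ge c\,|e|\,|\nabla\Psi(e)-\nabla\Psi(\bar e)|^2\qquad(e,\bar e\in\mathcal C).
\end{equation}
We also fix a positive Lipschitz function $w$ and set
\[
w_\eps=w\big(\nabla\Psi(e+\one_I)\big)\ge w_0>0,\qquad m_S=|S|\,w\big(\nabla\Psi(\one_S)\big).
\]

Functions $\Psi$ as above exist. Let $a^S$ equal $|S|^{\alpha-1}$ on $S$ and a small positive constant off $S$. Then $a^S\cdot\one_{S'}\le\sigma_{S'}$, with equality only if $S=S'$. Take $\Psi(e)=\mathbb E\max_S(X_S\,a^S\cdot e)$, where the $X_S$ are independent, have mean $1$, and have a smooth density supported close to $1$. The vectors $\nabla\Psi(\one_S)=a^S$ are distinct, so all positive values of the $m_S$ can be obtained by choosing $w$.

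\smallskip
\textbf{Currents.} Our reference is \cite{Fe}. Let $\mathcal A$ be the class of families $\Lambda=(\Lambda_i)_{i\in I}$ of integral $1$-currents with $\partial\Lambda_i=\delta_{P_N}-\delta_{P_i}$. Representing them on a common rectifiable set, with orientation $\tau$ and multiplicities $\theta=(\theta_i)$, we put
\[
\|\Lambda\|=\sum_i\|\Lambda_i\|,\qquad |\Lambda|_\Psi=\Psi\big((|\theta_i|)_i\big)\Hh,\qquad\|\Lambda\|_\Psi=|\Lambda|_\Psi(\R^n).
\]
By \eqref{eq:Psi} and convexity, $\|\Lambda\|_\Psi-c_0\|\Lambda\|$ is weakly lower semicontinuous. An integral $1$-current is a sum of simple arcs and loops, with no cancellation of mass or of boundary mass \cite[4.2.25]{Fe}. In particular each $\Lambda_i$ is one simple arc plus loops. We call $\Lambda\in\mathcal A$ a \emph{tree} if each $\Lambda_i$ is a simple arc, and any two of these arcs coincide from any common point onwards. For an $\R^k$-valued map $u\in W^{1,k}$, the cycle of codimension $k$ associated with $du^1\wedge\dots\wedge du^k$ is denoted by $\star Ju$.

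\smallskip
\textbf{Gilbert--Steiner flows.} Let $\mathcal S$ be a maximal family of nonempty subsets of $I$, any two of which are nested or disjoint. It contains $I$ and the singletons, and each member that is not a singleton is the disjoint union of two others.

\begin{definition}\label{def:flow}
A smooth Gilbert--Steiner flow consists of oriented embedded arcs $\gamma_S(t)$, $S\in\mathcal S$, with regular parametrizations smooth on $[0,T]\times[0,1]$, such that:
\begin{itemize}
\item[(i)] $\gamma_{\{i\}}$ starts at $P_i$ and $\gamma_I$ ends at $P_N$. If $S_3=S_1\sqcup S_2$, then $\gamma_{S_1}$ and $\gamma_{S_2}$ end at the initial point $O(t)$ of $\gamma_{S_3}$. There are no other intersections.
\item[(ii)] The normal velocity of $\gamma_S$ is $(\sigma_S/m_S)\kappa_S$.
\item[(iii)] At each junction the unit tangents satisfy $\sigma_1t_1+\sigma_2t_2=\sigma_3t_3$.
\end{itemize}
Here and below, at a junction, the index $j$ stands for $S_j$. We put $\Lambda^*_i(t)=\sum_{S\ni i}\gamma_S(t)$.
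\end{definition}

The $\sigma_j$ satisfy strict triangle inequalities. So the $t_j$ are pairwise independent, form constant angles, and span a plane $\Pi(t)$. Let $J(t)$ be the rotation of $\Pi(t)$ by a right angle, extended by zero on $\Pi(t)^\perp$. Let $d_S$ be the distance from $\gamma_S(t)$. For $x$ near $\gamma_S(t)$ and $|\tau|=1$ put
\[
\Delta_S(t,x,\tau)=d_S(t,x)+|\tau-\tau_S| ,
\]
where $\tau_S$ is the tangent at the nearest point.

\smallskip
\textbf{Domain and initial data.} Let $\Omega$ be bounded and open. The flow \emph{stays in} $\Omega$ if $\gamma_S(t)\setminus\mathcal P\subset\Omega$ for all $S,t$ and if, for some $\rho>0$ and $\lambda<1$,
\[
\{x\in B_\rho(P):(x-P)\cdot\tau_P(t)>\lambda|x-P|\}\subset\Omega\qquad(P\in\mathcal P,\ 0\le t\le T).
\]
Here $\tau_P$ is the unit tangent at $P$ pointing into the edge. As in \cite{BOO}, the endpoints are pinned by vortex lines running outside $\Omega$.

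\begin{definition}\label{def:wp}
Let $U^0_\eps\in W^{1,k}_{\rm loc}(\R^n)$ be constant outside a fixed ball, with $|u^0_{\eps,i}|\le1$ and total energy $O(L_\eps)$. These data are well prepared if there are a compact set $\Theta$, with $\Theta\cap\bar\Omega$ finite, and integral currents $\Theta_i$ supported in $\Theta$, such that
\[
\star Ju^0_{\eps,i}\rightharpoonup\alpha_k(\Lambda_i^*(0)+\Theta_i),\qquad F_\eps(U^0_\eps)/L_\eps\to\|\Lambda^*(0)\|_\Psi ,
\]
and $\int_{K\setminus\Omega}e_\eps(u^0_{\eps,i})=o(L_\eps)$ for every compact $K$ disjoint from $\Theta$.
\end{definition}

Such data exist whenever $P_N$ can be joined to each $P_i$ by a polygonal arc $\Theta_i$ meeting $\bar\Omega$ only at its endpoints. The construction is that of \cite{BOO}. For a polygonal tree, \cite[Theorem 5.10]{ABO1} gives sphere-valued maps with the required Jacobians. They equal $x''/|x''|$ in a spindle around each segment, $x''$ being the normal coordinate, and their gradient is $O(1/d)$, where $d$ is the distance from the polygon and from finitely many points. After multiplication by $\min(1,d/\eps)$, the components sharing a segment have the same energy density there, and all other contributions are $O(1)$. Curved trees are reached with inscribed polygons and a diagonal argument.

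\begin{definition}\label{def:sol}
A solution is a map $U\in L^\infty(0,T;W^{1,k}(\Omega))$ with $\partial_tU\in L^k$, $|u_i|\le1$, $U(0)=U^0_\eps$ and $U(t)-U^0_\eps\in W^{1,k}_0(\Omega)$, which satisfies \eqref{eq:flow} in distributions and
\begin{equation}\label{eq:energy}
F_\eps(U(t))+\int_0^t\!\!\int_\Omega f\cdot\partial_tU\le F_\eps(U^0_\eps)\qquad\text{for all }t .
\end{equation}
Here $f=(f_i)\in L^{k'}$ is the left-hand side of \eqref{eq:flow}. Where $e=0$, the value of $a_i$ is irrelevant.
\end{definition}

\section{Gilbert--Steiner flows and calibrations}\label{sec:cal}

From now on a smooth Gilbert--Steiner flow staying in $\Omega$ is fixed. We begin with a quantitative form of the reduction to acyclic graphs. Its proof uses a penalization in the manner of Ekeland.

\begin{lemma}\label{lem:tree}
There is $c>0$ with the following property. Let $\Lambda\in\mathcal A$, and let $\Lambda'$ be obtained by deleting the loops of each component. Then there is a tree $\Lambda''$, supported in $K=\operatorname{spt}\Lambda'$, such that
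\[
\|\Lambda''\|_\Psi+c\|\Lambda-\Lambda''\|\le\|\Lambda\|_\Psi .
\]
\end{lemma}

\begin{proof}
Let $c<c_0$, and let $\Lambda''$ minimize $\|M\|_\Psi+c\|M-\Lambda\|$ among the $M\in\mathcal A$ supported in $K$. Deleting a loop lowers $\|\cdot\|_\Psi$ by at least $c_0$ times its length. So comparison with $\Lambda'$ gives the inequality. Moreover
\begin{equation}\label{eq:almost}
\|\Lambda''\|_\Psi\le\|M\|_\Psi+c\|M-\Lambda''\|
\end{equation}
for all competitors $M$, and therefore each $\Lambda''_i$ is a simple arc.

Suppose that two of these arcs share a point other than $P_N$, and let $a,b$ be their tails from that point. Decompose $a+b$ into two simple arcs $a',b'$ and loops. Define $M^1$ by replacing both tails with $a'$ and deleting loops, and define $M^2$ in the same way with $b'$. Let $\nu,\nu^1,\nu^2$ count the arcs of $\Lambda'',M^1,M^2$ through a point. Almost everywhere,
\[
\nu^1\le\nu-1_a-1_b+2\cdot1_{a'},\qquad\nu^2\le\nu-1_a-1_b+2\cdot1_{b'},\qquad1_{a'}+1_{b'}\le1_a+1_b .
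\]
In particular $\nu^1+\nu^2\le2\nu$. Let $E$ be the set where $\nu^1=\nu^2=\nu$ fails. Strict concavity and monotonicity give $(\nu^1)^\alpha+(\nu^2)^\alpha\le2\nu^\alpha-c_1$ on $E$, with $c_1=c_1(N,\alpha)>0$.

Off $E$ the three displayed inequalities are equalities. There nothing has been cancelled or deleted, and the currents $a,b,a',b'$ agree. Hence $\|M^l-\Lambda''\|\le4\Hh(E)$ for $l=1,2$. Adding \eqref{eq:almost} for $M^1$ and $M^2$ gives $c_1\Hh(E)\le8c\,\Hh(E)$. If $8c<c_1$, then $E$ is null and $a=b$.
\end{proof}

\textbf{The velocity field.} Prolong each edge smoothly beyond its endpoints, and let $s_S(t,x)$ be the parameter of the nearest point of the prolongation. At a junction choose smooth functions $\chi_1,\chi_2,\chi_3$ of $t$ and $(x-O)/|x-O|$, supported in disjoint narrow cones around the three edges and equal to $1$ in smaller ones. If $f_j$ is $C^{1,1}$ in $(t,x)$ and vanishes with its gradient at $O(t)$, then $\sum_j\chi_jf_j$ is $C^{1,1}$.

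Away from the junctions take $B=\partial_t\gamma_S(t,s_S)$ near $\gamma_S$. Near a junction parametrize the edges by signed arclength from $O(t)$. Since the angles are constant, there is a smooth skew matrix $\mathsf A(t)$ with $\mathsf At_j=\dot t_j$. The fields
\[
B_j=\partial_t\gamma_j(t,s_j)+\mathsf A\big(x-\gamma_j(t,s_j)\big)
\]
agree to first order at $O$ with $B_0=\dot O+\mathsf A(x-O)$. There we take $B=B_0+\sum_j\chi_j(B_j-B_0)$.

A partition of unity now gives a compactly supported $C^{1,1}$ field $B$. Its flow fixes $\mathcal P$ and carries $\gamma_S(0)$ onto $\gamma_S(t)$. On $\gamma_S$, the symmetric part of $\nabla B$ vanishes on pairs of normal vectors. Gluing preserves this, because the local fields differ on $\gamma_S$ by tangent vectors. We write $\DB=\partial_t+B\cdot\nabla$.

\smallskip
\textbf{Coordinates at a junction.} For each junction $O$ choose, at time $0$, smooth functions $z,Y$ on $\R^n$ with
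\[
z=(x-O)\cdot(t_1+t_2),\qquad Y=(x-O)\cdot Jt_3\qquad\text{near }O .
\]
Except at $O$, we require $z<0$ on the edges whose label is contained in $S_1$ or $S_2$, and $z>0$ on all the others. Extend them by $\DB z=\DB Y=0$. They are $C^{1,1}$. Since $\nabla B=\mathsf A$ at $O$, we have $\nabla z=t_1+t_2$ and $\nabla Y=Jt_3$ at $O(t)$ for all $t$.

Fix $\rho_1>0$ so small that the network meets $\{|z|\le2\rho_1\}$ only in a small neighbourhood of $O$, in which $dz(\tau_j)\ge c>0$ on the three edges. The numbers
\[
\lambda_j=\frac{\sigma_j\,dz(t_j)}{\sigma_3\,dz(t_3)},\qquad\pi_j=\frac{dY(t_j)}{dz(t_j)}
\]
do not depend on $t$, and
\begin{equation}\label{eq:balance}
\lambda_1+\lambda_2=\lambda_3=1,\qquad\lambda_1\pi_1+\lambda_2\pi_2=\pi_3=0,\qquad\pi_1\ne0 .
\end{equation}
The \emph{wrong side} of $\gamma_1$ and $\gamma_2$ is $\{z>0\}$, and that of $\gamma_3$ is $\{z\le0\}$. At points near $\gamma_j$ on its wrong side, $|x-O|\le Cd_j$. Put $\phi_{O,S}=1_{\{z>0\}}$ for $S=S_1,S_2$, put $\phi_{O,S_3}=-1_{\{z\le0\}}$, and $\phi_{O,S}=0$ for other $S$.

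\begin{proposition}[Calibration]\label{prop:cal}
There are $\rho_*>0$, smooth functions $c_O(t)$, and $1$-forms $\omega_i$, $i\in I$, which are $C^{1,1}$ functions of $(t,x)$ and of the positive parts $z_+$ of the coordinates above, with the following properties. Let $\xi_S=\sigma_S^{-1}\sum_{i\in S}\omega_i$. Then $\xi_S=\tau_S$ on $\gamma_S$. If $d_S<\rho_*$, $|\tau|=1$, $v\perp\tau$, and $P^\perp$ is the projection onto $\tau^\perp$, then
\begin{gather}
1-\xi_S\cdot\tau\ge c\Delta_S^2,\qquad|P^\perp(\nabla B+\nabla B^T)P^\perp|\le C\Delta_S,\label{eq:c1}\\
\tau\cdot\partial_\tau B-(\DB\xi_S\cdot\tau+\xi_S\cdot\partial_\tau B)\le C\Delta_S^2,\label{eq:c2}\\
m_S\,v\cdot B+\sigma_S\,d\xi_S(v,\tau)=\sum_Oc_O\lambda_S\phi_{O,S}\,(dz\wedge dY)(v,\tau)+O(\Delta_S|v|).\label{eq:c3}
\end{gather}
Here $z$, $Y$ and $\lambda_S$ refer to the junction $O$, and $dz_+$ is taken to be zero on $\{z=0\}$.
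\end{proposition}

\begin{proof}
\emph{Step 1: construction.} Away from the junctions, near $\gamma_S$, take $\xi_S=(1-d_S^2)\tau_S(s_S)$. Put $\omega_i=\sigma_S\xi_S/|S|$ for $i\in S$, and $\omega_i=0$ otherwise.

At a junction there are a linear map $\mathsf K(t,\cdot)$ from $\R^n$ to the skew matrices, and a number $c_O(t)$, such that
\begin{equation}\label{eq:K}
\mathsf K(t_j)t_j=\kappa_j\quad(j=1,2),\qquad\mathsf K(t_3)t_3+\frac{c_O}{\sigma_3}\,dz(t_3)\,Jt_3=\kappa_3 .
\end{equation}
Indeed, for $y,y'\in\Pi$ take $\mathsf K(y)y'=\ell(y)Jy'+b(y,y')$, with $\ell$ linear and $b$ symmetric, bilinear and $\Pi^\perp$-valued. The components of \eqref{eq:K} in $\Pi^\perp$ prescribe the three values $b(t_j,t_j)$, which determine $b$. The components in $\Pi$ determine $\ell$, and then $c_O$.

A nondegenerate triangle depends smoothly on its side lengths. So for small $q\in\R^3$ there are smooth $\mathbf t_j(t,q)\in\Pi$ with
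\[
\mathbf t_j(t,0)=t_j,\qquad|\mathbf t_j|=1-q_j,\qquad\sigma_1\mathbf t_1+\sigma_2\mathbf t_2=\sigma_3\mathbf t_3 .
\]
The functions $d_j^2$ are $C^{1,1}$. Set
\[
\tilde\xi_j=\exp\Big(\mathsf K(x-O)+\frac{c_O}{\sigma_3}z_+J\Big)\,\mathbf t_j(t,d_1^2,d_2^2,d_3^2).
\]
On $\gamma_j$ this is a $C^{1,1}$ unit vector, and by \eqref{eq:K} it equals $\tau_j+O(s^2)$. Let $\mathsf a_j(t,s)=O(s^2)$ be the skew generator of the plane rotation taking it to $\tau_j$. Define
\[
\xi_j=\exp\Big(\sum_l\chi_l\,\mathsf a_l(t,s_l)\Big)\tilde\xi_j .
\]
Then $\xi_j=\tau_j$ on $\gamma_j$, $|\xi_j|=1-d_j^2$, and $\sigma_1\xi_1+\sigma_2\xi_2=\sigma_3\xi_3$. Put $\omega_i=\sigma_j\xi_j/|S_j|$ for $i\in S_j$, $j=1,2$, and $\omega_i=0$ otherwise. Glue the local forms by a partition of unity, using only the junction forms close to $O$, and cut off away from the network. Finally choose $\rho_*\ll\rho_1$.

\emph{Step 2: estimates.} Write $\xi=\xi_S$ and $d=d_S$. Since $\DB z=0$, the field $\DB\xi$ is Lipschitz. The flow of $B$ is bi-Lipschitz and transports $\gamma_S$, so $\DB d^2=O(d^2)$. Where two local fields are glued, their difference and its derivative $\DB$ are $O(d)$. Consequently
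\[
cd^2\le1-|\xi|^2\le Cd^2,\qquad\DB|\xi|^2=O(d^2).
\]
Thus $2(1-\xi\cdot\tau)=1-|\xi|^2+|\tau-\xi|^2$ is comparable to $\Delta_S^2$. The second inequality in \eqref{eq:c1} holds because $\nabla B$ is Lipschitz.

The left-hand side of \eqref{eq:c2} equals
\[
(\tau-\xi)\cdot(\partial_\tau B-\DB\xi)-\tfrac12\DB|\xi|^2 .
\]
On $\gamma_S$, for $\tau=\tau_S$, the vector $\partial_\tau B-\DB\xi$ is parallel to $\tau$. In general it is therefore a bounded multiple of $\tau$ plus $O(\Delta_S)$, and \eqref{eq:c2} follows.

On $\gamma_S$ we have $\nabla|\xi|^2=0$. Hence $d\xi(v,\tau_S)=-\kappa_S\cdot v$ for normal $v$, and the left-hand side of \eqref{eq:c3} vanishes there by the law of motion. Near a junction, let $\xi_j^+$ and $\xi_j^-$ be the $C^{1,1}$ fields obtained by replacing $z_+$ with $z$ and with $0$. The one that describes $\xi_j$ along $\gamma_j$ makes the left-hand side of \eqref{eq:c3} $O(\Delta_j|v|)$. On the wrong side we add the jump
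\[
\sigma_j(d\xi_j^+-d\xi_j^-)=c_O\frac{\sigma_j}{\sigma_3}\,dz\wedge Jt_j+O(|x-O|)=c_O\lambda_j\,dz\wedge dY+O(d_j),
\]
with the appropriate sign. This is \eqref{eq:c3}.
\end{proof}

\begin{remark}\label{rem:obstruction}
By \eqref{eq:K} and the law of motion,
\[
c_O\,dz(t_3)=\dot O\cdot J(m_3t_3-m_1t_1-m_2t_2).
\]
This vanishes if the $m_j$ are proportional to the $\sigma_j$, but not in general. When $c_O\neq0$ there are no $C^1$ fields with $|\xi_j|\le1$, $\xi_j=\tau_j$ on $\gamma_j$ and $\sigma_1\xi_1+\sigma_2\xi_2=\sigma_3\xi_3$. Indeed, to first order at $O$ such fields would form a rigidly rotating triangle, and their derivatives would solve \eqref{eq:K} with $c_O=0$.
\end{remark}

\textbf{Stability.} Fix $\lambda'\in(\lambda,1)$. Choose a cut-off $\psi(t,x)$ supported in $\Omega\cup\mathcal P$ and smooth off $\mathcal P$, with $|\nabla\psi|\le C/\operatorname{dist}(x,\mathcal P)$. We take $\psi=1$ on an open set $\mathcal U\subset[0,T]\times\R^n$ that contains the network minus $\mathcal P$ and, near each $P$, the points $x\ne P$ with $(x-P)\cdot\tau_P\ge\lambda'|x-P|$. We write $\la\Lambda,\omega\ra=\sum_i\Lambda_i(\omega_i)$.

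\begin{proposition}\label{prop:stab}
Let $t_l\to t_0$, and let $\Lambda^l\in\mathcal A$ satisfy
\[
\Lambda^l\rightharpoonup\Lambda^*(t_0),\qquad\limsup_l\|\Lambda^l\|_\Psi\le\|\Lambda^*(t_0)\|_\Psi .
\]
For large $l$ there is a tree $\Lambda''=\sum_{S\in\mathcal S}\one_S\Gamma_S$ whose arcs $\Gamma_S$ are joined like the $\gamma_S$ and converge to $\gamma_S(t_0)$ in the Hausdorff distance. At time $t_l$,
\begin{equation}\label{eq:stab}
\|\Lambda^l-\Lambda''\|+\sum_S\Big(\int_{\Gamma_S}\Delta_S^2\,d\Hh+\Hh(\Gamma_S\setminus\mathcal U)\Big)\le C\big(\|\Lambda^l\|_\Psi-\la\Lambda^l,\omega\ra\big),
\end{equation}
with $C$ independent of the sequence.
\end{proposition}

\begin{proof}
Write $\Lambda^*=\Lambda^*(t_0)$. Lower semicontinuity of $\|\cdot\|_\Psi-c_0\|\cdot\|$ gives $|\Lambda_i^l|\rightharpoonup|\Lambda_i^*|$. The simple arc contained in $\Lambda_i^l$ therefore converges to $\Lambda_i^*$ in the Hausdorff distance. Let $\Lambda''$ be given by Lemma \ref{lem:tree}. Its limit points are supported in the reference tree and have the same boundary as $\Lambda^*$, so they equal $\Lambda^*$. It follows that $\|\Lambda''\|_\Psi\to\|\Lambda^*\|_\Psi$ and $\|\Lambda^l-\Lambda''\|\to0$.

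Label each point of $\Lambda''$ by the set of indices of the arcs through it. Labels increase along each arc, and any two labels are nested or disjoint. For every $R\subset I$ the part $\Gamma_R$ with label $R$ is connected. Let $\nu_R$ be a limit of $\Hh\res\Gamma_R$. Then
\[
\sum_{R\ni i}\nu_R\ge|\Lambda_i^*|,\qquad\sum_R\sigma_R\,\nu_R(\R^n)=\|\Lambda^*\|_\Psi .
\]
For nonempty $R$ and $S$ we have $\sigma_R\ge|R\cap S|\,|S|^{\alpha-1}$, with equality only if $R=S$. Using this on each edge $\gamma_S$, we obtain $\nu_S=\Hh\res\gamma_S$ for $S\in\mathcal S$, and $\nu_R=0$ for $R\notin\mathcal S$. Thus for large $l$ all the labels of $\mathcal S$ occur. By maximality of $\mathcal S$, no others do. Connectedness gives the Hausdorff convergence.

By \eqref{eq:c1}, $\|\Lambda''\|_\Psi-\la\Lambda'',\omega\ra\ge c\sum_S\int_{\Gamma_S}\Delta_S^2$. By the isoperimetric inequality for cycles, $|\la\Lambda^l-\Lambda'',\omega\ra|\le C\|\Lambda^l-\Lambda''\|^2$. Together with Lemma \ref{lem:tree}, these bound the first two terms of \eqref{eq:stab}.

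For the last term, let $\Gamma_S$ have the endpoint $P\in\mathcal P$, and orient it away from $P$. In a small fixed ball around $P$ put $g(x)=\min\big(0,(x-P)\cdot\tau_P-\lambda'|x-P|\big)$. On $\Gamma_S$ this function vanishes at $P$ and near the boundary of the ball. Hence $\int_{\Gamma_S\cap\{g<0\}}dg(\tau)=0$. The integrand is at least $c-C\Delta_S^2$, so $\Hh(\Gamma_S\cap\{g<0\})\le C\int_{\Gamma_S}\Delta_S^2$. The rest of the tree, apart from $\mathcal P$, lies in $\mathcal U$.
\end{proof}

\section{Ginzburg--Landau flows and their Jacobians}\label{sec:GL}

\subsection{Existence and inner variations}

It is convenient to use the variables
\[
A_i=|Du_i|^{k/2-1}Du_i,\qquad b_i=|Du_i|^{k/2-1}\partial_tu_i,\qquad p_i=\big(\eps^{-k}W(u_i)\big)^{1/2}.
\]
Then $e_i=|A_i|^2/k+p_i^2$, and the stress tensor is $\mathbb T=\Psi(e)\,\mathrm{Id}-\sum_ia_iA_i^TA_i$.

\begin{lemma}\label{lem:exist}
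Solutions exist. Every solution satisfies, for almost every $t$ and every Lipschitz field $X$ compactly supported in $\Omega$,
\begin{equation}\label{eq:inner}
\int_\Omega\sum_if_i\cdot Du_iX=\int_\Omega\mathbb T:\nabla X .
\end{equation}
\end{lemma}

\begin{proof}
Let $U,U'$ have the prescribed boundary values and components bounded by $1$. Suppose that the right-hand side of \eqref{eq:flow}, evaluated at $U$, is some $f\in L^{k'}$. The function $\Psi$ is convex and increasing, and $D^2W$ is bounded below. Hence
\begin{equation}\label{eq:semi}
F_\eps(U')\ge F_\eps(U)-\int f\cdot(U'-U)-C_\eps\|U'-U\|_{L^2}^2 .
\end{equation}
Take $U'=U\circ(\mathrm{id}+sX)^{-1}$, compute $F_\eps(U')$ by a change of variables, and let $s\to0^\pm$. This gives \eqref{eq:inner}.

For existence we use an implicit scheme with step $h$. Given $U^{l-1}$, let $U^l$ minimize
\[
F_\eps(U)+h\sum_i\int\Big(\tfrac12w_\eps(U^{l-1})|Du_i^{l-1}|^{k-2}|v_i|^2+\tfrac{\eta_\eps}k|v_i|^k\Big),\qquad v=\frac{U-U^{l-1}}h .
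\]
Projection on the unit ball shows that we may take $|u_i^l|\le1$. Let $U_h,v_h,f_h$ be the piecewise constant interpolants of $U^l$, of $v$, and of the discrete left-hand side of \eqref{eq:flow}. By \eqref{eq:semi} with $U'=U^{l-1}$, for fixed $\eps$ and small $h$, the maps $U_h$ are bounded in $L^\infty(W^{1,k})$, the $v_h$ are bounded in $L^k$, and
\[
F_\eps(U_h(t))+\int_0^t\!\!\int f_h\cdot v_h\le F_\eps(U^0_\eps)+o(1).
\]
Along a subsequence, $U_h\to U$ in $L^\infty(L^k)$, $v_h\rightharpoonup\partial_tU$ and $f_h\rightharpoonup f$.

Choosing $U'=U(t)$ in \eqref{eq:semi} gives $\limsup\int F_\eps(U_h)\,dt\le\int F_\eps(U)\,dt$. Since $F_\eps-\frac{c_0}k\sum_i\int|Du_i|^k$ is lower semicontinuous, $DU_h\to DU$ strongly in $L^k$. So $f$ equals the right-hand side of \eqref{eq:flow}.

Now apply \eqref{eq:semi} to $U(t)$ and $U(t+s)$, integrate in $t$, divide by $s$ and let $s\to0^+$. Using lower semicontinuity at time $0$, we get
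\[
F_\eps(U(t))\ge F_\eps(U^0_\eps)-\int_0^t\!\!\int f\cdot\partial_tU\qquad\text{for a.e. }t .
\]
Hence $\limsup\int_0^t\!\int f_h\cdot v_h\le\int_0^t\!\int f\cdot\partial_tU$. The map $v_h\mapsto f_h$ is uniformly monotone and its coefficients converge, so $v_h\to\partial_tU$ strongly. This identifies $f$, and \eqref{eq:energy} follows by lower semicontinuity.
\end{proof}

\subsection{Lower-bound inequality and compactness}

For $n\ge4$, inequality \eqref{eq:energy} does not bound $\iint|\partial_tu_i|^k$ by $CL_\eps$. The compactness theorem of \cite{ABO2} therefore does not apply in space-time. We need a lower bound in terms of the smaller integrand
\[
h(M)=\tfrac1k(k-1)^{k/2}\|\cof M\|^{k'}\le\tfrac1k|M|^k,\qquad M\in\R^{k\times k},
\]
where $\|\cdot\|$ is the operator norm. The proof combines the grid argument of \cite{ABO2} with the ball growth of \cite{Je,Sa}. Put $\varpi=\exp(|\log\eps|^{1/2})$.

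\begin{lemma}\label{lem:slice}
Let $Q\subset\R^k$ be an open cube and $K\subset Q$ compact. Let $v\in W^{1,k}(Q;\R^k)$ satisfy $|v|\le1$ and $\int_Qe_\eps(v)\le\varpi$. For small $\eps$ there is a finite integer combination $\nu$ of Dirac masses such that, for all $\varphi$ supported in $K$,
\[
\Big|\int\varphi\det Dv-\alpha_k\int\varphi\,d\nu\Big|\le\frac{\Lip\varphi}\varpi,\qquad\|\nu\|\le\frac{1+o(1)}{L_\eps}\int_Qh(Dv)+o(1).
\]
The terms $o(1)$ are uniform in $v$.
\end{lemma}

\begin{proof}
We have $k\det Dv=\operatorname{div}j(v)$, with $j(v)=(\cof Dv)^Tv$. Let $K'\subset Q$ be a compact neighbourhood of $K$. Choose a grid of side $\eps\varpi^2$ whose $(k-1)$-skeleton carries energy at most $C/(\eps\varpi)$. Morrey's inequality on $(k-1)$-balls of radius $\eps$ shows that $|v|\ge1/2$ on the skeleton near $K'$.

Put $\tilde v=v/\max(|v|,1/2)$. The integral of $\det D\tilde v$ over each grid cube meeting $K'$ is $\alpha_k$ times an integer. Let $\nu_0$ place these integers at the centres of the cubes, so that $\|\nu_0\|\le C\varpi$. Moreover $|j(\tilde v)-j(v)|\le C(1-|v|)|Dv|^{k-1}$, which has integral at most $C\eps\varpi$. Therefore
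\begin{equation}\label{eq:grid}
\Big|\int\varphi\det Dv-\alpha_k\int\varphi\,d\nu_0\Big|\le C\eps\varpi^3\Lip\varphi\qquad(\operatorname{spt}\varphi\subset K').
\end{equation}

Start with balls of radius $r_0=\eps\varpi^4$ around the atoms. Let the radii grow like $e^s$, and whenever two balls meet, replace them by a ball containing both whose radius is the sum. Stop when $r_0e^{s_1}=\varpi^{-4}$, so that $s_1=(1+o(1))|\log\eps|$. The sum of the radii is then at most $C\varpi^{-3}$. Discard the final balls missing $K$, together with their ancestors, and call $\mathcal B_s$ the remaining family at time $s$. Define
\[
\varphi=\int_0^{s_1}\sum_{\mathsf B\in\mathcal B_s}\operatorname{sgn}\nu_0(\mathsf B)\,1_{\mathsf B}\,ds,\qquad\mathcal I=\int\varphi\,d\nu_0=\int_0^{s_1}\sum_{\mathsf B\in\mathcal B_s}|\nu_0(\mathsf B)|\,ds .
\]
The gradient of $\varphi$ is supported on the disjoint annuli swept by the balls of nonzero degree, and its length there is the inverse of the distance to the centre. Thus $\Lip\varphi\le1/r_0$ and $\int|\nabla\varphi|^k\le k\alpha_k\mathcal I$. By \eqref{eq:grid} and Young's inequality,
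\[
k\alpha_k\mathcal I-o(1)\le\int|j(v)||\nabla\varphi|\le\frac1{k'}\int\|\cof Dv\|^{k'}+\alpha_k\mathcal I .
\]
Hence $(k-1)^{k/2}\alpha_k\mathcal I\le\int h(Dv)+o(1)$. Choose $s$ with $\sum_{\mathcal B_s}|\nu_0(\mathsf B)|\le\mathcal I/s_1$, and let $\nu$ place $\nu_0(\mathsf B)$ at the centre of each $\mathsf B\in\mathcal B_s$. This adds at most $C\varpi^{-2}\Lip\varphi$ to the error in \eqref{eq:grid}.
\end{proof}

Let now $U_\eps$ be solutions with well-prepared data. Extend them by $U^0_\eps$ outside $\Omega$, and constantly in time outside $[0,T]$. By \eqref{eq:energy}, the family $(A,b,p)/\sqrt{L_\eps}$ is bounded in $L^2((-1,T+1)\times\Omega)$. We pass to a subsequence such that
\[
L_\eps^{-1}g(A,b,p)\,1_\Omega\,dt\,dx\rightharpoonup\la g\ra
\]
as measures, for every continuous $2$-homogeneous function $g$. These limits are represented by one concentration measure on space-time times the unit sphere, as in \cite{DM}. The energy measure $\mu=\la\Psi(e)\ra$ has the form $\mu_t\,dt$, with
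\[
\mu_t(\R^n)\le\bar F(t):=\limsup_\eps F_\eps(U_\eps(t))/L_\eps .
\]

For a linear map $X:\R^k\to\R^{1+n}$, we have
\[
h(\nabla_{t,x}u_iX)=g_X(A_i,b_i),\qquad g_X(A,b)=|A|^{2-k}h\big((b,A)X\big).
\]
The cofactor matrix is affine along rank one lines. So if $y\otimes\zeta$ has rank one, $|\zeta|=1$ and $|M|\le C|A|$, then
\begin{equation}\label{eq:rankone}
|A|^{2-k}h(M+y\otimes\zeta)\le C\big(|A|^2+|A|^{2-k'}|y|^{k'}\big)\le C\big(|A|^2+|y|^2\big).
\end{equation}
In particular $g_X$ is continuous and $2$-homogeneous.

\begin{proposition}\label{prop:comp}
Along a subsequence, the space-time currents $\star Ju_{\eps,i}/\alpha_k$ converge to $Z_i+\R\times\Theta_i$, where $Z_i$ is an integer rectifiable $2$-current supported in $\R\times\bar\Omega$. If $\vec Z_i$ is its orientation, then for all $X$
\begin{equation}\label{eq:lower}
|\vec Z_i\wedge Xe_1\wedge\dots\wedge Xe_k|\,|Z_i|\le\la g_X(A_i,b_i)\ra .
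\end{equation}
In particular,
\begin{equation}\label{eq:massZ}
|Z_i|\le C\big(s^{-1}\mu+s(\mu+\la|b|^2\ra)\big)\qquad\text{for all }s>0 .
\end{equation}
The time slices form a weakly continuous curve $\Lambda(t)\in\mathcal A$ with $\Lambda(0)=\Lambda^*(0)$. For every $t$ we have $\star Ju_{\eps,i}(t)\rightharpoonup\alpha_k(\Lambda_i(t)+\Theta_i)$, and every limit point of $\Psi(e(t))1_\Omega\,dx/L_\eps$ dominates $|\Lambda(t)|_\Psi$.
\end{proposition}

\begin{proof}
Write $u=u_{\eps,i}$. By \eqref{eq:energy} and the choice of $\eta_\eps$, the space-time Ginzburg--Landau energy of $u$ is locally $O(|\log\eps|^2)$. Take $X$ injective, and slice a box $\mathcal Q$ by $k$-planes parallel to the range of $X$. The slices with energy larger than $\varpi$ form a set of measure $O(|\log\eps|^2/\varpi)$. Using $k\det Dv=\operatorname{div}j(v)$ and H\"older's inequality on these, and Lemma \ref{lem:slice} on the others, we get
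\begin{equation}\label{eq:box}
\frac1{\alpha_k}\Big|\int\varphi\det(\nabla_{t,x}uX)\Big|\le\|\varphi\|_\infty\Big(\frac1{L_\eps}\int_{\mathcal Q}g_X+o(1)\Big)+\varpi^{-1/(2k)}\Lip\varphi
\end{equation}
for $\varphi$ supported in a fixed compact subset of $\mathcal Q$.

Mollify $\star Ju$ at scale $|\log\eps|^{-3}$. Since $\star Ju$ is a cycle of local mass $O(|\log\eps|^2)$, this changes it by $o(1)$ in the local flat norm. By \eqref{eq:box}, the mollified cycles have locally bounded mass. So a subsequence of $\star Ju/\alpha_k$ converges in the local flat norm to a cycle of locally finite mass. Along a further subsequence, almost all slices by coordinate $k$-planes converge. By Fatou's lemma and Lemma \ref{lem:slice}, almost every such slice of the limit is locally a finite integer combination of Dirac masses. White's theorem \cite{Wh} states that a flat chain of finite mass is rectifiable if almost all its $0$-dimensional coordinate slices are. Thus the limit is rectifiable, and its multiplicities are integers.

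Outside $\R\times\bar\Omega$ the limit is $\R\times\Theta_i$. Off $\R\times\Theta$, inequality \eqref{eq:lower} follows from \eqref{eq:box} and Definition \ref{def:wp}. It holds everywhere because $Z_i$ does not charge the finitely many lines $\R\times(\Theta\cap\bar\Omega)$. Taking for the columns of $X$ spatial coordinate vectors, and possibly $s\partial_t$, we get \eqref{eq:massZ} from \eqref{eq:rankone}.

It follows that $|Z_i|\ll\mu$, so $Z_i$ charges no time slice and the slices have a weakly continuous representative. Their masses are bounded, by \eqref{eq:lower} with spatial $X$. By the closure theorem they are integral for all $t$.

Finally fix $t$, and apply what has been proved to $U_\eps(\min(\cdot,t))$. Any limit agrees with the previous one before time $t$, is constant in time afterwards, and has continuous slices. This gives the convergence at time $t$. Applying \eqref{eq:lower} after time $t$, with $X$ spatial, orthonormal and normal to the curve, we see that limit points of $e_\eps(u_{\eps,i}(t))1_\Omega/L_\eps$ dominate $|\Lambda_i(t)|$. The last claim follows since $\Psi$ is convex and increasing.
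\end{proof}

\section{Convergence to the Gilbert--Steiner flow}\label{sec:conv}

We keep the subsequence of Proposition \ref{prop:comp}. The relative energy is
\[
E(t)=\bar F(t)-\la\Lambda(t),\omega(t)\ra,\qquad E(0)=0 .
\]

\subsection{The relative energy inequality}

Let $\mathcal R$ be a rectifiable set carrying all the $Z_i$. At points of $\mathcal R$ where the tangent plane is not contained in a time slice,
\[
Z_i=\theta_i\,(\partial_t+V)\wedge\tau\;\mathfrak h,\qquad\mathfrak h=(\Hh\res\mathcal R_t)\,dt,
\]
with $|\tau|=1$ and $V\perp\tau$ independent of $i$. Let $\delta$ be the density of $\mu$ with respect to $\mathfrak h$, minus $\Psi((|\theta_i|)_i)$. By \eqref{eq:lower}, $\delta\ge0$.

Let $G_S$ be the set of these points which lie in $\mathcal U$ and where $d_S<\rho_*$, $\delta\le1$, and $\theta=\one_S$ for one choice of the sign of $\tau$. We make that choice. We remove an $\mathfrak h$-null set so that the measures $\la g\ra$ are absolutely continuous with respect to $\mathfrak h$ on $G=\bigcup_SG_S$. On $G_S$ put $v=P^\perp B-V$ and $\Delta=\Delta_S$. Define
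\[
\mathcal D=|v|^2\,\mathfrak h\res G+\big(\la|b|^2\ra+\mu\big)\res G^c,\qquad
\mathcal X(t)=\mu_t(G^c)+\int_{G_t}(\delta+\Delta^2)\,d\Hh .
\]
The function $\mathcal X$ is bounded.

At each junction choose $i_1\in S_1$ and $i_2\in S_2$. Using space-time differentials, define the signed measures
\[
\mathfrak f_j=Z_{i_j}\res(dY\wedge dz),\qquad\mathfrak f_O=\lambda_1\mathfrak f_1+\lambda_2\mathfrak f_2 .
\]
Since $\DB z=\DB Y=0$, on $G$ we have $\mathfrak f_j=\theta_{i_j}(dz\wedge dY)(v,\tau)\,\mathfrak h$. With \eqref{eq:massZ} on $G^c$, this gives, for bounded Borel functions $a$ and time intervals $\mathcal J$,
\begin{equation}\label{eq:CS}
\Big|\int_{\mathcal J\times\R^n}a\,d\mathfrak f_j\Big|\le C\Big(\int_{\mathcal J}\!\int a^2\,d\mu_t\,dt\Big)^{1/2}\mathcal D(\mathcal J)^{1/2},
\end{equation}
where $\mathcal D(\mathcal J)=\mathcal D(\mathcal J\times\R^n)$. Finally, let $\phi_O=\phi_{O,S}$ on $G_S$ and $\phi_O=0$ off $G$.

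\begin{proposition}\label{prop:rel}
For every $t\in[0,T]$,
\begin{equation}\label{eq:rel}
E(t)\le-c\,\mathcal D([0,t))+C\int_0^t\mathcal X\,ds+\sum_O\int_{[0,t)\times\R^n}c_O\phi_O\,d\mathfrak f_O .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: passage to the limit.} The field $\tilde B=\psi B$ is Lipschitz in $x$ and vanishes on $\mathcal P$. Cutting it off in small balls around $\mathcal P$ shows that it is admissible in \eqref{eq:inner}. By H\"older's inequality and \eqref{eq:energy}, the term with $\eta_\eps$ contributes $O(\eta_\eps^{1/k}L_\eps)=o(L_\eps)$ to the time integral of \eqref{eq:inner}. Put $\tilde b_i=b_i+A_i\tilde B$. From \eqref{eq:energy} and \eqref{eq:inner},
\[
F_\eps(U_\eps(t))-F_\eps(U_\eps^0)\le\int_0^t\!\!\int_\Omega\Big(-w_0|\tilde b|^2+w_\eps\sum_i\tilde b_i\cdot A_i\tilde B+\mathbb T:\nabla\tilde B\Big)+o(L_\eps).
\]
We may replace $w_\eps$ by $w(a)$, with $a=\nabla\Psi(e)$. Indeed their difference is $O(1/(1+|e|))$, which costs $O(L_\eps^{1/2})$. The integrand is at most $C\Psi(e)$. We can thus pass to the limit up to times $t'<t$ not charged by the limit measures, and then let $t'\uparrow t$. This gives
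\begin{equation}\label{eq:lim}
\bar F(t)-\bar F(0)\le\int_{[0,t)\times\R^n}\Big\la-w_0|\tilde b|^2+w(a)\sum_i\tilde b_i\cdot A_i\tilde B+\mathbb T:\nabla\tilde B\Big\ra ,
\end{equation}
where over $\mathcal P$ the last term is replaced by $C\Psi(e)$.

Apply Stokes' theorem to $Z_i$ and the form $\omega_i-\omega_i(B)\,dt$. The endpoints do not contribute, since $B=0$ on $\mathcal P$. The kink is handled by approximating $z_+$ with smooth functions of $z$ whose derivative vanishes for $z\le0$. We find that $\la\Lambda,\omega\ra|_0^t$ is the integral of a measure which is $O(\sum_i|Z_i|)$, and whose density on $G_S$ is
\begin{equation}\label{eq:transport}
\sigma_S\big(\DB\xi_S\cdot\tau+\xi_S\cdot\partial_\tau B-d\xi_S(v,\tau)\big).
\end{equation}
By \eqref{eq:massZ} with small $s$, on $G^c$ the difference between the two measures is at most $-c\mathcal D+C\mu$.

\emph{Step 2: consequences of the lower bound.} Work at a typical point of $G_S$, and let $\la\cdot\ra$ now denote densities with respect to $\mathfrak h$. Here $\tilde B=B$. By continuity in $X$, \eqref{eq:lower} holds for all $X$ at once. It gives $\la e_i\ra\ge1$ for $i\in S$. With $\bar a=\nabla\Psi(\one_S)$,
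\[
\delta=\la\Psi(e)-\bar a\cdot e\ra+\sum_i\bar a_i\big(\la e_i\ra-\theta_i\big).
\]
All the terms are nonnegative. By \eqref{eq:Psi} and \eqref{eq:coco},
\begin{equation}\label{eq:def}
\la e_i\ra-\theta_i\le C\delta\quad(i\in I),\qquad\la|e|\,|a-\bar a|^2\ra\le C\delta .
\end{equation}

Fix $i\in S$, and write $A=A_i$ and $Q=\la A^TA\ra$. We make four choices of $X$.

(a) Let $X$ be an isometry onto $\tau^\perp$. Then $1\le\la|AP^\perp|^2\ra/k$, and so $\la|A\tau|^2\ra\le C\delta$.

(b) Compose this isometry with $\mathrm{Id}+M$, where $M$ is symmetric on $\tau^\perp$ and $|M|\le1/2$. Taylor expansion of both sides of \eqref{eq:lower} gives $(P^\perp-Q):M\le C\delta+C|M|^2$. With (a), we obtain $|Q-P^\perp|\le C\sqrt\delta$.

(c) Let $\mathsf y$ be tangent to $\mathcal R$, and put $y=(b_i,A)\mathsf y$. Let $\nu\perp\tau$ be a unit vector. Complete it to an orthonormal basis of $\tau^\perp$, and replace $\nu$ by $\nu+s\mathsf y$ in this frame. The left-hand side of \eqref{eq:lower} is still $1$, while
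\[
g_X\le\tfrac1k|A|^2+s\,y\cdot A\nu+Cs^2|y|^2 .
\]
This follows from $h(M)\le|M|^k/k$ if $|sy|\le|A|$, and from \eqref{eq:rankone} otherwise. Optimizing in $s\in\R$,
\begin{equation}\label{eq:product}
|\la y\cdot A\nu\ra|\le C\sqrt\delta\,\la|y|^2\ra^{1/2}.
\end{equation}
By (a), this holds for $\nu=\tau$ as well. Taking $\mathsf y=\tau$ gives $|Q\tau|\le C\delta$.

(d) Take the frame made of $s(\partial_t+B)$ and $k-1$ orthonormal spatial vectors normal to $\tau$ and $v$. By \eqref{eq:rankone}, $s|v|\le C(1+s^2\la|\tilde b_i|^2\ra)$ for all $s>0$. Hence $|v|^2\le C\la|\tilde b_i|^2\ra$.

\emph{Step 3: stress and velocity.} We have $\sum_{i\in S}\bar a_i=\sigma_S$. By \eqref{eq:def}, (a)--(c) and the Cauchy--Schwarz inequality,
\[
\la\mathbb T\ra=\sigma_S\,\tau\otimes\tau+R,\qquad R=R^T,\qquad|R|\le C\sqrt\delta,\qquad|R\tau|\le C\delta .
\]
So \eqref{eq:c1} gives $\la\mathbb T\ra:\nabla B\le\sigma_S\,\tau\cdot\partial_\tau B+C(\delta+\Delta^2)$.

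Put $\mathcal K=\la|\tilde b|^2\ra$. For $i\in S$ write $\tilde b_i=y+A_iv$, where $y$ corresponds to the tangent vector $\partial_t+V+(B\cdot\tau)\tau$. By (d), $\la|y|^2\ra\le C\mathcal K$. Then (b), \eqref{eq:product} and \eqref{eq:def} give
\[
\la w(a)\,\tilde b_i\cdot A_iB\ra=w(\bar a)\,v\cdot B+O(\sqrt{\delta\mathcal K}).
\]
For $i\notin S$ the same quantity is $O(\sqrt{\delta\mathcal K})$, by \eqref{eq:def}. So the density in \eqref{eq:lim} is at most
\[
-c|v|^2+m_S\,v\cdot B+\sigma_S\,\tau\cdot\partial_\tau B+C(\delta+\Delta^2).
\]
Subtract \eqref{eq:transport} and use \eqref{eq:c2} and \eqref{eq:c3}. The sum in \eqref{eq:c3} is the density of $\sum_Oc_O\phi_O\mathfrak f_O$. The error $O(\Delta|v|)$ is absorbed by Young's inequality.
\end{proof}

\subsection{The junction term}

If a junction is displaced by $\sqrt E$, the function $\phi_O$ has modulus one on an arc whose length may be of order $\sqrt E$. Inequality \eqref{eq:CS} alone is then too weak for Gronwall's lemma. We use instead the fact that, by \eqref{eq:balance}, a suitable average of the two paths has no corner.

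Call a time $t$ \emph{regular} if $\Lambda(t)$ satisfies \eqref{eq:stab} with a tree whose arcs are joined like the $\gamma_S(t)$ and lie in $\{d_S<\rho_*\}$. Recall that $\mu_t\ge|\Lambda(t)|_\Psi$, and that their difference has mass at most $\bar F(t)-\|\Lambda(t)\|_\Psi$. So $E(t)\ge0$ at regular times, and at almost every regular time
\begin{equation}\label{eq:regular}
\mathcal X(t)\le CE(t),\qquad\mu_t\le C\Hh\res\textstyle\bigcup_S\Gamma_S+(\text{a measure of mass}\le CE(t)).
\end{equation}

\begin{proposition}\label{prop:junction}
Let $0<\rho_0<\rho_1/2$, and let $r>0$ be small in terms of $\rho_0$. Suppose that $\Lambda(t_0)=\Lambda^*(t_0)$, and that all $t\in[t_0,s]$ are regular with $E(t)\le r$. Then, with $\mathcal J=[t_0,s)$,
\[
\Big|\int_{\mathcal J\times\R^n}c_O\phi_O\,d\mathfrak f_O\Big|\le C\sqrt{\rho_0}\,r+Cr|\mathcal J|+C(\rho_0)\big(r|\mathcal J|\,\mathcal D(\mathcal J)\big)^{1/2}.
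\]
\end{proposition}

\begin{proof}
Define $y_j(t,\cdot)$ on $(-\rho_1,\rho_1)$, for $j=1,2$, by
\[
\int a\,y_j\,dz=\big(\Lambda_{i_j}(t)-\Lambda^*_{i_j}(t)\big)\big(a(z)\,Y\,dz\big).
\]
The contribution of $\Lambda^*$ is constant in time, since $\Lambda^*$, $z$ and $Y$ are all transported by $B$. By Stokes' theorem, $y_j(t,\cdot)$ is a $BV$ function and
\begin{equation}\label{eq:y}
\int a\,dy_j=(\Lambda_{i_j}-\Lambda^*_{i_j})\big(a(z)\,dY\big),\qquad\partial_ty_j=(t,z)_\#\mathfrak f_j .
\end{equation}

\emph{Step 1: estimates at a fixed time.} Let $x_0$ be the common endpoint of $\Gamma_1,\Gamma_2,\Gamma_3$. Put $z_0=z(x_0)$ and $\varphi=1_{\{z>0\}}-1_{\{z>z_0\}}$.

Along $\Gamma_j$, the distance from the prolongation of $\gamma_j$ is at most $d_j$, and its derivative is $O(\Delta_j)$. By \eqref{eq:stab} and the one-dimensional Sobolev inequality, it is $O(\sqrt r)$. As $t_1$ and $t_2$ are independent, $|z_0|\le C|x_0-O|\le C\sqrt r$.

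On $(-\rho_1,\rho_1)$, the push-forward by $z$ of $dz(\tau)\Hh\res\Gamma_j$ is Lebesgue measure on $\{z<z_0\}$ for $j=1,2$, and on $\{z>z_0\}$ for $j=3$. Moreover $dz(\tau)\ge c-C\Delta^2$ on the tree where $|z|<\rho_1$. With \eqref{eq:regular}, this gives
\begin{gather}
\Hh\big(\textstyle\bigcup_S\Gamma_S\cap\{z\in\mathcal I\}\big)+\mu_t(\{z\in\mathcal I\})\le C(|\mathcal I|+r)\quad\text{for intervals }\mathcal I\subset(-\rho_1,\rho_1),\label{eq:ahlfors}\\
\Hh\big((\Gamma_1\cup\Gamma_2)\cap\{z>z_0\}\big)+\Hh\big(\Gamma_3\cap\{z\le z_0\}\big)\le Cr .\notag
\end{gather}
The assertions about $\mu_t$ are meant for almost every $t$. In particular,
\begin{equation}\label{eq:phi}
\mu_t\big(\{\phi_O\ne\varphi(z)\}\big)\le Cr .
\end{equation}

On the reference path $\Lambda^*_{i_j}$ we have $Y=y_j^*(z)$ for $|z|<\rho_1$. The derivative $q$ of $y_j^*$ is Lipschitz on each side of $0$, with $q(0^-)=\pi_j$ and $q(0^+)=0$. By \eqref{eq:y} and \eqref{eq:stab}, up to a measure of mass $Cr$,
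\[
y_j'=z_\#\Big[\big(dY-q(z)\,dz\big)(\tau)\;\Hh\res(\Gamma_j\cup\Gamma_3)\Big].
\]
The density in brackets is $O(\Delta)$, except on the wrong side. It equals $\pi_j\,dz(\tau)+O(\Delta)$ on $\Gamma_j\cap\{z>0\}$, and $-\pi_j\,dz(\tau)+O(\Delta)$ on $\Gamma_3\cap\{z\le0\}$. Therefore
\begin{equation}\label{eq:yprime}
|y_j'-\pi_j\varphi\,dz|\le Cz_\#\big(\Delta\,\Hh\res(\Gamma_j\cup\Gamma_3)\big)+(\text{a measure of mass}\le Cr).
\end{equation}
Thus $y_j$ has total variation $O(\sqrt r)$. Its $L^1$ norm is also $O(\sqrt r)$, because $|Y-y_j^*(z)|\le C\Delta$ on $\Gamma_j\cup\Gamma_3$.

Let $\varrho_r$ be an even mollifier supported in $(-r,r)$, and put
\[
\mathsf u=\pi_1^{-1}\varrho_r*y_1,\qquad\mathsf v=\varrho_r*(\lambda_1y_1+\lambda_2y_2).
\]
By \eqref{eq:ahlfors}, $\varrho_r*z_\#(\Hh\res(\Gamma_j\cup\Gamma_3))\le C$. By the Cauchy--Schwarz inequality, the mollification of the first term on the right of \eqref{eq:yprime} has squared $L^2$ norm at most $C\int\Delta^2\le Cr$. For the second term the bound is $Cr^2/r$. Using \eqref{eq:balance}, we conclude that on $(-\rho_0,\rho_0)$
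\begin{equation}\label{eq:uv}
\|\mathsf u\|_{L^\infty}+\|\mathsf u'-\varrho_r*\varphi\|_{L^2}+\|\mathsf v'\|_{L^2}\le C\sqrt r .
\end{equation}
Likewise, by \eqref{eq:ahlfors} and Jensen's inequality, for $g$ supported in $(-\rho_0,\rho_0)$,
\begin{equation}\label{eq:dual}
\int(\varrho_r*g)^2(z)\,d\mu_t\le C\|g\|_{L^2}^2 .
\end{equation}

\emph{Step 2: the null Lagrangian.} Let $\chi\in C_c^\infty(-\rho_0,\rho_0)$, with $0\le\chi\le1$ and $\chi=1$ on $[-\rho_0/2,\rho_0/2]$. For small $r$ we have $\chi\,\varrho_r*\varphi=\varrho_r*\varphi$, and so
\[
\phi_O-\varrho_r*(\chi\mathsf u')=(\phi_O-\varphi)+(\varphi-\varrho_r*\varrho_r*\varphi)-\varrho_r*\big(\chi(\mathsf u'-\varrho_r*\varphi)\big).
\]
Each of the three terms has squared norm at most $Cr$ in $L^2(\mu_t)$. For the first, use \eqref{eq:phi}. The second is bounded and supported in two intervals of length $4r$, so \eqref{eq:ahlfors} applies. For the third, use \eqref{eq:uv} and \eqref{eq:dual}. By \eqref{eq:CS} and \eqref{eq:y}, the integral we want equals
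\[
\int_{\mathcal J}\!\int c_O\,\chi\,\mathsf u'\,\partial_t\mathsf v
\]
up to an error $C(r|\mathcal J|\,\mathcal D(\mathcal J))^{1/2}$.

The functions $\mathsf u,\mathsf v$ are smooth in $z$, and continuous and of bounded variation in $t$. They vanish at $t_0$. Integrating by parts in $z$ and then in $t$,
\[
\int_{\mathcal J}\!\int c_O\chi\mathsf u'\partial_t\mathsf v
=-\Big(c_O\!\int\chi\mathsf u\mathsf v'\Big)(s)+\int_{\mathcal J}\dot c_O\!\int\chi\mathsf u\mathsf v'+\int_{\mathcal J}\!\int c_O\big(\chi\mathsf v'\,\partial_t\mathsf u-\chi'\mathsf u\,\partial_t\mathsf v\big).
\]
By \eqref{eq:uv}, the first term is at most $C\sqrt{\rho_0}\,r$ in absolute value, and the second is at most $Cr|\mathcal J|$. In the last term, $\chi\mathsf v'$ and $\chi'\mathsf u$ have $L^2$ norm at most $C(\rho_0)\sqrt r$. So \eqref{eq:y}, \eqref{eq:dual} and \eqref{eq:CS} bound it by $C(\rho_0)(r|\mathcal J|\,\mathcal D(\mathcal J))^{1/2}$.
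\end{proof}

\subsection{The main result}

\begin{theorem}\label{thm:main}
Let $n\ge3$ and $0<\alpha<1$, and let $\Psi$ and $w$ be as in Section \ref{sec:pre}. Let $(\gamma_S(t))_{S\in\mathcal S}$ be a smooth Gilbert--Steiner flow on $[0,T]$, with coefficients $m_S=|S|\,w(\nabla\Psi(\one_S))$, which stays in $\Omega$. Let $U_\eps$ be any solutions of \eqref{eq:flow} with well-prepared data. Then for every $t\in[0,T]$, as $\eps\to0$,
\[
\star Ju_{\eps,i}(t)\rightharpoonup\alpha_{n-1}\big(\Lambda_i^*(t)+\Theta_i\big)\qquad(i\in I)
\]
as currents, and
\[
\frac1{L_\eps}\Psi\big((e_\eps(u_{\eps,i}(t)))_i\big)\,1_\Omega\,dx\rightharpoonup\sum_{S\in\mathcal S}|S|^\alpha\,\Hh\res\gamma_S(t)
\]
as measures on $\R^n$. In particular, for $n=3$ and $w=1$, the $L^2$ gradient flow of $F_\eps$ converges to the motion $V=\theta^{\alpha-1}\kappa$, with $\theta=|S|$ on $\gamma_S$.
\end{theorem}

\begin{proof}
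It suffices to show that, along any subsequence as above, $\Lambda(t)=\Lambda^*(t)$ and $E(t)=0$ for all $t$. In that case $\bar F(t)=\|\Lambda^*(t)\|_\Psi$, and the lower bound in Proposition \ref{prop:comp} identifies the limit of the energy measures.

Let $t_0\in[0,T]$ be the largest time such that both equalities hold on $[0,t_0)$. By continuity, $\Lambda(t_0)=\Lambda^*(t_0)$. Before $t_0$ we have $\mathcal X=0$, and $\phi_O=0$ almost everywhere on $G$. Hence, for $t\ge t_0$,
\[
E(t)\le H(t):=-c\,\mathcal D([t_0,t))+C\int_{t_0}^t\mathcal X\,ds+\sum_O\int_{[t_0,t)\times\R^n}c_O\phi_O\,d\mathfrak f_O .
\]
By \eqref{eq:CS} and Young's inequality,
\begin{equation}\label{eq:H}
H(t_0)=0,\qquad H(t')-H(t)\le C(t'-t)\quad\text{for }t'\ge t .
\end{equation}
In particular
\[
\|\Lambda(t)\|_\Psi\le\la\Lambda(t),\omega(t)\ra+C(t-t_0),
\]
and the right-hand side tends to $\|\Lambda^*(t_0)\|_\Psi$ as $t\downarrow t_0$. By Proposition \ref{prop:stab}, there is $h_0>0$ such that all times in $[t_0,t_0+h_0]\cap[0,T]$ are regular.

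Suppose that $H\le r$ on $[t_0,s]$, with $s\le t_0+h_0$. By \eqref{eq:regular}, Proposition \ref{prop:junction} and Young's inequality,
\[
H(s)\le C\sqrt{\rho_0}\,r+C(\rho_0)\,r\,(s-t_0).
\]
Choose first $\rho_0$ and then $h\in(0,h_0]$, both independent of $r$, so that the right-hand side is at most $r/2$ for $s\le t_0+h$. By \eqref{eq:H}, the bound $H\le r$ then extends to $[t_0,s+r/(2C)]$. After finitely many steps, it holds on $[t_0,t_0+h]\cap[0,T]$.

Since $r$ is arbitrarily small, $E=0$ on this interval. By \eqref{eq:stab}, $\Lambda(t)$ is there a tree supported in the reference network, so $\Lambda(t)=\Lambda^*(t)$. This forces $t_0=T$, and gives the conclusion at time $T$ as well.
\end{proof}

\end{document}
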